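\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\End}{\hfill $\square$}
\newcommand{\Bf}{\mathfrak B_{\mathrm f}}
\newcommand{\Bm}{\mathfrak B_{\mathrm m}}

\begin{document}
\title{A short proof of Willems' fundamental lemma\\ for linear descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, direct proof of the fundamental lemma of Schmitz, Faulwasser, and Worthmann for regular, R-controllable, discrete-time linear descriptor systems. The coefficient vector that represents a given trajectory is constructed as the product of two polynomials. Controllability is used only to initialize a first-order recursion, and persistency of excitation only to solve one linear system. The argument needs no left kernels, Kalman rank test, or Toeplitz factorization, and it does not invoke the fundamental lemma for explicit systems. A worked example shows the construction.
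\end{abstract}

\section{Introduction}\label{sec:introduction}

Much of data-driven control rests on the fundamental lemma of Willems et al.~\cite{WRMDM05}: for a controllable linear time-invariant (LTI) system, the windows of one sufficiently excited trajectory span all trajectories of the window length. The original proof studies the annihilators of the behavior. A state-space proof by van Waarde et al.~\cite{WDPCT20} shows that a matrix of state and input data has trivial left kernel. Berberich et al.~\cite{Berberich22} obtain this rank property, with quantitative bounds, from a filtering argument of Green and Moore~\cite{GreenMoore86}. A constructive proof for a single input is given in~\cite{Markovsky23}, and a connection to image representations is developed in~\cite{Li26}.

For descriptor systems, Schmitz, Faulwasser, and Worthmann~\cite[Lemma~5]{SFW22} established a version of the lemma that accounts for the dimension of the dynamic part and for the nilpotency index. They apply the rank theorem of~\cite{WDPCT20} to the dynamic part and pass to input-output trajectories by a factorization with block Toeplitz matrices. Zhang et al.~\cite{Zhang25} carried the refinements of Yu et al.~\cite{Yu21} over to descriptor systems, again by way of a matrix of state and input data.

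This paper proves~\cite[Lemma~5]{SFW22} in full, without the rank theorem and without the factorization. Let $d$ be the characteristic polynomial of the dynamic part and let $\sigma$ be the shift. We write the desired trajectory as $d(\sigma)v$ for another trajectory~$v$, and we combine shifts of the data so as to reproduce only the \emph{input} of~$v$. The error is a free response, and applying $d(\sigma)$ removes it.

The closest earlier proof is that of~\cite{Berberich22}. The idea of removing free responses with $d(\sigma)$ is used there and goes back at least to~\cite{GreenMoore86}. The solvability of $d(\sigma)v=w$ within a controllable behavior is not new either: it is the trajectory counterpart of the classical description of controllability by torsion-freeness, cf.~\cite{Fliess90,PillaiShankar99}. Our contribution is the observation that these two facts, each proved below in a few lines, give the fundamental lemma directly.

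Section~\ref{sec:basics} introduces the system class and proves the two facts. Section~\ref{sec:lemma} contains the fundamental lemma, its proof, and a comparison with earlier proofs. Section~\ref{sec:consequences} treats weaker assumptions and an example, and Section~\ref{sec:conclusions} concludes.\\

\noindent\textbf{Notation}: We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $[a:b]=\{a,\dots,b\}$. Rank and image of a matrix are denoted by $\operatorname{rk}$ and $\operatorname{im}$. For a vector-valued signal $f$, the column $\mathbf f_{[0,T-1]}$ stacks $f(0),\dots,f(T-1)$. For $K\le T$, the Hankel matrix of depth $K$ is
\begin{equation*}
H_K(\mathbf f_{[0,T-1]})\doteq
\begin{bmatrix}
f(0)&\dots&f(T-K)\\
\vdots&&\vdots\\
f(K-1)&\dots&f(T-1)
\end{bmatrix}.
\end{equation*}
The shift acts on signals on $\mathbb N_0$ by $(\sigma f)(t)\doteq f(t+1)$. We identify a vector $a=(a_0,\dots,a_J)^\top$ with the polynomial $a(\xi)=\sum_j a_j\xi^j$ of degree at most $J$, so that $(a(\sigma)f)(t)=\sum_j a_jf(t+j)$. For $a\in\mathbb R^{T-K+1}$ this means
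\begin{equation}\label{eq:hankel}
H_K(\mathbf f_{[0,T-1]})\,a=\mathbf g_{[0,K-1]},\qquad g=a(\sigma)f.
\end{equation}

\section{Basics of Descriptor Systems}\label{sec:basics}

\noindent Let $E,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and $D\in\mathbb R^{p\times m}$. The system under study is
\begin{subequations}\label{sys}
\begin{align}
Ex(t+1)&=Ax(t)+Bu(t),\label{sysa}\\
y(t)&=Cx(t)+Du(t).\label{sysb}
\end{align}
\end{subequations}
Throughout, it is \emph{regular}, i.e., $\det(\xi E-A)$ is not the zero polynomial. The matrix $E$ may be singular.

The \emph{full behavior} $\Bf$ is the vector space of all real signals $w=(x,u,y)$ that satisfy~\eqref{sys} for every $t\in\mathbb N_0$. Their input-output parts $(u,y)$ form the \emph{manifest behavior} $\Bm$. As in~\cite{SFW22}, $\Bm[0,T-1]$ consists of the restrictions of elements of $\Bm$ to $[0:T-1]$. By linearity and time invariance, $a(\sigma)\Bf\subset\Bf$ for every real polynomial~$a$.

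The integers $q$ and $s$ in the fundamental lemma are defined by the quasi-Weierstra\ss{} form~\cite{BIT12,Dai89}. For a regular system there are invertible $S,P\in\mathbb R^{n\times n}$ with
\begin{equation*}
SEP=\begin{bmatrix}I_q&0\\0&N\end{bmatrix},\qquad
SAP=\begin{bmatrix}A_1&0\\0&I_{n-q}\end{bmatrix},
\end{equation*}
where $A_1\in\mathbb R^{q\times q}$ and $N$ is nilpotent. Let $s\in\mathbb N$ be minimal with $N^s=0$, and put $s=1$ if $q=n$. If we split $P^{-1}x$ into $z_1,z_2$ and $SB$ into $B_1,B_2$ accordingly, then \eqref{sysa} reads
\begin{subequations}\label{qw}
\begin{align}
z_1(t+1)&=A_1z_1(t)+B_1u(t),\\
Nz_2(t+1)&=z_2(t)+B_2u(t).
\end{align}
\end{subequations}

\begin{definition}[R-controllability~\cite{Dai89}]
System~\eqref{sys} is \emph{R-controllable} if
\begin{equation}\label{eq:hautus}
\operatorname{rk}\begin{bmatrix}\lambda E-A&B\end{bmatrix}=n
\end{equation}
for every $\lambda\in\mathbb C$.\End
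\end{definition}

The first lemma says that, under this condition, trajectories can be divided by polynomials in the shift.

\begin{lemma}[Division of trajectories]\label{lem:division}
Let system~\eqref{sys} be R-controllable and let $d$ be a real monic polynomial. For every $w\in\Bf$ there is $v\in\Bf$ with $d(\sigma)v=w$.\End
\end{lemma}
\begin{proof}
It suffices to treat $d(\xi)=\xi-\lambda$ with $\lambda\in\mathbb C$ and complex-valued solutions of~\eqref{sys}. Indeed, we can then divide by the linear factors of $d$ one after another and take the real part at the end, since $d$, $w$, and the system matrices are real.

Let $w=(x,u,y)$. By~\eqref{eq:hautus} there are $\tilde x(0)$, $\tilde u(0)$ with
\begin{equation}\label{eq:init}
(\lambda E-A)\tilde x(0)-B\tilde u(0)=-Ex(0).
\end{equation}
Define $v=(\tilde x,\tilde u,C\tilde x+D\tilde u)$ by the recursion
\begin{equation}\label{eq:rec}
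\begin{aligned}
\tilde x(t+1)&=\lambda\tilde x(t)+x(t),\\
\tilde u(t+1)&=\lambda\tilde u(t)+u(t).
\end{aligned}
\end{equation}
Then $(\sigma-\lambda)v=w$. The residual $e\doteq E\sigma\tilde x-A\tilde x-B\tilde u$ satisfies $(\sigma-\lambda)e=E\sigma x-Ax-Bu=0$, and $e(0)=0$ by~\eqref{eq:init}. Hence $e=0$, i.e., $v$ solves~\eqref{sys}.
\end{proof}

The second lemma does not require controllability. For explicit systems it is the zero-input case of the filter identity of~\cite{GreenMoore86}, see~\cite[Lemma~II.1]{Berberich22}.

\begin{lemma}[Removal of free responses]\label{lem:free}
Let $L\in\mathbb N$ and let $d$ be a real monic polynomial of degree $\delta$ with $d(A_1)=0$. If the input of $w\in\Bf$ vanishes on $[0:L+\delta+s-2]$, then $d(\sigma)w$ vanishes on $[0:L-1]$.\End
\end{lemma}
\begin{proof}
For $t\in[0:L+\delta-1]$ the input vanishes on $[0:t+s-1]$. Thus \eqref{qw} gives $z_1(t)=A_1^tz_1(0)$ and
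\begin{equation*}
z_2(t)=Nz_2(t+1)=\dots=N^sz_2(t+s)=0.
\end{equation*}
For these $t$ we therefore have $w(t)=MA_1^tz_1(0)$ with a constant matrix $M$. Hence $(d(\sigma)w)(t)=MA_1^t\,d(A_1)z_1(0)=0$ for $t\in[0:L-1]$.
\end{proof}

\section{The Fundamental Lemma and Its Proof}\label{sec:lemma}

\noindent The assumption on the data is the usual one.

\begin{definition}[Persistency of excitation~\cite{WRMDM05}]
An input $u:[0:T-1]\to\mathbb R^m$ is \emph{persistently exciting} of order $K\le T$ if $H_K(\mathbf u_{[0,T-1]})$ has full row rank $mK$.\End
\end{definition}

The following theorem is~\cite[Lemma~5]{SFW22}. The statement there also assumes $T\ge(m+1)(L+q+s)-1$, which we do not need.

\begin{theorem}[Fundamental lemma for descriptor systems]\label{thm:main}
Let system~\eqref{sys} be regular and R-controllable, and let $L,T\in\mathbb N$. Let $(\bar u,\bar y)\in\Bm[0,T-1]$, where $\bar u$ is persistently exciting of order $L+q+s-1$. A pair $(u,y)$ belongs to $\Bm[0,L-1]$ if and only if
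\begin{equation}\label{eq:main}
\begin{bmatrix}
H_L(\bar{\mathbf u}_{[0,T-s]})\\ H_L(\bar{\mathbf y}_{[0,T-s]})
\end{bmatrix}\alpha=
\begin{bmatrix}
\mathbf u_{[0,L-1]}\\ \mathbf y_{[0,L-1]}
\end{bmatrix}
\end{equation}
for some $\alpha\in\mathbb R^{T-L-s+2}$.\End
\end{theorem}
\begin{proof}
Extend the data to a trajectory $\bar w\in\Bf$. By~\eqref{eq:hankel}, the left-hand side of~\eqref{eq:main} is the input-output part of $\alpha(\sigma)\bar w$ on $[0:L-1]$. Since $\alpha(\sigma)\bar w\in\Bf$, equation~\eqref{eq:main} implies $(u,y)\in\Bm[0,L-1]$.

Conversely, extend $(u,y)\in\Bm[0,L-1]$ to $w\in\Bf$. Put $K\doteq L+q+s-1$ and $d(\xi)\doteq\det(\xi I_q-A_1)$, with $d=1$ if $q=0$. By the Cayley--Hamilton theorem, $d(A_1)=0$.

Step 1 (divide). By Lemma~\ref{lem:division}, $w=d(\sigma)v$ for some $v\in\Bf$.

Step 2 (match the input). The matrix $H_K(\bar{\mathbf u}_{[0,T-1]})$ is surjective. By~\eqref{eq:hankel}, there is thus $\beta\in\mathbb R^{T-K+1}$ such that $\beta(\sigma)\bar w$ and $v$ have the same input on $[0:K-1]$.

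Step 3 (multiply). Lemma~\ref{lem:free}, applied to $\beta(\sigma)\bar w-v\in\Bf$, yields
\begin{equation*}
(d\beta)(\sigma)\bar w=d(\sigma)v=w\quad\text{on }[0:L-1].
\end{equation*}
The polynomial $\alpha\doteq d\beta$ has degree at most $q+T-K=T-L-s+1$, so its coefficient vector solves~\eqref{eq:main}.
\end{proof}

\begin{remark}[Meaning of the excitation order]\label{rem:order}
Each term of $L+q+s-1$ has a role in the proof. The window has $L$ samples, the filter $d(\sigma)$ looks $q$ samples ahead, and the algebraic part anticipates the input by up to $s-1$ further samples. Moreover, $\alpha=d\beta$ depends on the data only through $\bar u$. The same $\alpha$ therefore works for every initial state of the experiment.\End
\end{remark}

\begin{remark}[Comparison with earlier proofs]
Written out in full, the proof in~\cite{SFW22} has three parts:
\begin{itemize}
\item[(a)] the passage from~\eqref{eq:hautus} to the Kalman rank condition for $(A_1,B_1)$;
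\item[(b)] the theorem that the data matrix of states $z_1$ and inputs has full row rank~\cite[Thm.~1(i)]{WDPCT20};
\item[(c)] a block Toeplitz factorization, obtained from the solution formula of~\eqref{qw}, which turns (b) into~\eqref{eq:main}.
\end{itemize}
In~\cite{WDPCT20}, part (b) is proved by building a family of left-kernel vectors of a deeper data matrix and eliminating their entries inductively. In~\cite{Berberich22}, it follows from the filter identity for arbitrary inputs and from the full row rank of a block matrix built from $d$ and the Markov parameters. With either choice, (a) and (c) are still needed. The proof above keeps only the zero-input case of the filter identity and replaces the rest by the recursion~\eqref{eq:init}--\eqref{eq:rec}. Unlike the behavioral proof in~\cite{WRMDM05}, it uses no structure theory of kernel representations. It does not provide the quantitative bounds of~\cite{Berberich22}.\End
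\end{remark}

\section{Consequences of the Construction}\label{sec:consequences}

\noindent We now record what the argument gives under weaker assumptions and then carry it out for a small system. Let $\mathcal H$ denote the stacked Hankel matrix in~\eqref{eq:main}.

\subsection{Weaker excitation and controllability assumptions}

\noindent Controllability was used only in Step~1, and the minimal polynomial of $A_1$ serves as well as the characteristic polynomial. Relaxations of both kinds are due to~\cite{Yu21} for explicit systems. The reduction of the data demand was conjectured for descriptor systems in~\cite{SFW22}, and a descriptor version of both relaxations, in terms of subspaces of initial states, is given in~\cite[Thm.~5]{Zhang25}. Here they take the following form.

\begin{proposition}[Image of the Hankel matrix]
Let system~\eqref{sys} be regular, let $L,T\in\mathbb N$, and let $d$ be a real monic polynomial of degree $\delta$ with $d(A_1)=0$. Let $(\bar u,\bar y)\in\Bm[0,T-1]$, where $\bar u$ is persistently exciting of order $L+\delta+s-1$. Identifying finite trajectories with their stacked vectors, we have
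\begin{equation}\label{eq:image}
\operatorname{im}\mathcal H=\bigl(d(\sigma)\Bm\bigr)\big|_{[0:L-1]}+\mathcal W,
\end{equation}
where $\mathcal W$ is the span of the first $\delta$ columns of $\mathcal H$. If the system is also R-controllable, then $\operatorname{im}\mathcal H=\Bm[0,L-1]$.\End
\end{proposition}
\begin{proof}
Steps~2 and~3, with $\delta$ in place of $q$, apply to every $v\in\Bf$. This gives ``$\supset$'' in~\eqref{eq:image}. For ``$\subset$'', write $\alpha=d\beta+\rho$ with $\deg\rho<\delta$. Then $\alpha(\sigma)\bar w=d(\sigma)\beta(\sigma)\bar w+\rho(\sigma)\bar w$. On $[0:L-1]$, the input-output parts of these two terms lie in the first and the second summand of~\eqref{eq:image}, respectively. Finally, $\mathcal W\subset\Bm[0,L-1]$, and R-controllability gives $d(\sigma)\Bm=\Bm$ by Lemma~\ref{lem:division}.
\end{proof}

\subsection{Example}

\noindent Take system~\eqref{sys} with
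\begin{equation*}
E=\begin{bmatrix}1&0&0\\0&0&1\\0&0&0\end{bmatrix},\quad
A=\begin{bmatrix}2&0&0\\0&1&0\\0&0&1\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\-1\end{bmatrix},
\end{equation*}
and $y=(x_1,x_2)^\top$. Thus $y_1(t+1)=2y_1(t)+u(t)$ and $y_2(t)=u(t+1)$. The system is regular and R-controllable, with $q=1$, $s=2$, and $d(\xi)=\xi-2$. Let $L=1$ and $T=5$. The input $\bar u=(0,0,1,0,0)$ is persistently exciting of order $L+q+s-1=3$. With an arbitrary initial value $\bar x_1(0)=c$ it produces
\begin{equation*}
\mathcal H=\begin{bmatrix}0&0&1&0\\ c&2c&4c&8c+1\\ 0&1&0&0\end{bmatrix}.
\end{equation*}
We represent the trajectory with $u(0)=a$ and $y(0)=(b_1,b_2)^\top$. In Step~1, the first row of~\eqref{eq:init} gives $\tilde u(0)=b_1$, and \eqref{eq:rec} gives $\tilde u(1)=2b_1+a$ and $\tilde u(2)=4b_1+2a+b_2$. Step~2 yields $\beta(\xi)=\tilde u(2)+\tilde u(1)\xi+\tilde u(0)\xi^2$. Multiplying by $\xi-2$ in Step~3, we find
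\begin{equation*}
\alpha=\begin{bmatrix}-8b_1-4a-2b_2& b_2& a& b_1\end{bmatrix}^\top.
\end{equation*}
Indeed, $\mathcal H\alpha=(a,b_1,b_2)^\top$ for every $c$, as predicted by Remark~\ref{rem:order}.

The input $\bar u=(0,0,0,1,0)$ is persistently exciting of order~$2$, but for $c=0$ it makes the second row of $\mathcal H$ vanish. Hence the excitation order in Theorem~\ref{thm:main} cannot be lowered in general.

\section{Conclusions}\label{sec:conclusions}

\noindent We have proved the fundamental lemma for regular, R-controllable descriptor systems in three steps: divide the desired trajectory by $d(\sigma)$, match the input of the quotient with the data, and multiply by $d(\sigma)$. Apart from the quasi-Weierstra\ss{} form, which defines the indices in the statement, the proof uses only the Cayley--Hamilton theorem and the factorization of a polynomial into linear factors. For $E=I_n$ it is a self-contained proof of the classical state-space version of Willems' lemma.

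\end{document}
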